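# From Features to Prototypes: A Sharp Transition in Networks with Rectified Polynomial Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Krotov and Hopfield (2016) observed that networks with activation $\max\{0,z\}^q$ learn different representations at different degrees. At low degree, a hidden unit learns a part that many examples share. At high degree, it learns a whole pattern. This "feature-to-prototype transition" has been studied through simulations and reduced models, but it has lacked a proof. We prove it for two-layer networks trained by normalized gradient flow from random initialization. For $n$ examples, each composed of several shared features, we find an explicit critical degree $q_c=b_c\log n$. If $q/\log n$ tends to a positive limit below $b_c$, almost every unit learns a single feature. If the limit is above $b_c$, almost every unit learns an entire training example. Both outcomes are stable on both sides near the threshold, so the transition is decided by the training dynamics. We also show that on any separated dataset, with any labels and in any dimension, degree $q\gg\log n$ turns almost every active unit into a training example.

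## 1 Introduction

A pattern can be recognized by detecting its parts or by comparing it with stored wholes. Krotov and Hopfield (2016) found that one architecture learns to do either. Their dense associative memory is dual to a two-layer network with a rectified polynomial activation, whose hidden weight vectors are called *memories*. On handwritten digits, the trained memories are distributed features at low degree and resemble complete digits at high degree. This *feature-to-prototype transition* was later linked to adversarial robustness (Krotov and Hopfield, 2018), and it remains part of the standard account of these models (Dehghani, 2026).

To our knowledge, no theorem shows that gradient training produces this transition or locates the degree at which it occurs. Classifying stable states cannot answer the question, because features and prototypes can be stable at the same degree. One has to determine which of them training selects.

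Our starting point is the analysis of benign overfitting by Cao, Chen, Belkin and Gu (2022). They write each filter as its initialization plus a combination of signal and noise vectors with monotone coefficients. These coefficients grow superlinearly, so training is a race between a signal driven by many examples and noise vectors driven by one example each. We show that a race of this kind takes place between the parts of an example and the example itself. Our contributions are as follows.

- We prove a sharp transition for a class of compositional datasets specified by combinatorial conditions alone. The critical degree is explicit, and the conclusions hold at all sufficiently large training times.
- We prove that prototypes form on arbitrary separated data once $q/\log n$ is large. The first result shows that the order $\log n$ is optimal.
- We extend the coefficient analysis to overlapping examples and to degrees that grow with the sample size.

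**Notation.** We write $z_+=\max\{z,0\}$, $L=\log n$ and $p=q-1$, and $\|\cdot\|$ is the Euclidean norm. Asymptotic notation refers to $n\to\infty$, and "with high probability" means with probability $1-o(1)$. The positive constants $c,C$ may depend on the fixed parameters $k,B,\theta,b$ introduced below.

## 2 Related Work

Much of the theory of dense associative memory concerns retrieval when the stored patterns are given (Demircigil et al., 2017; Lucibello and Mézard, 2024). Negri et al. (2023) use statistical physics to study when latent features become attractors of a Hebbian network, and Cowsik and Sriram (2026) study the emergence of prototypes in modern Hopfield models. Our question concerns the weights that training produces. The closest work on it is by Boukacem et al. (2024), who examine prototype learning through simulations and low-dimensional reductions.

Min and Vidal (2024, 2025) study normalized polynomial ReLU networks. For orthonormal Gaussian mixtures, under conditions on the initialization, they show that neurons learn the cluster centers. Their examples are not composed of shared parts, so parts and wholes do not compete.

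The comparison of superlinear growth rates goes back to the tensor power method (Anandkumar et al., 2014). It was used for neural networks by Allen-Zhu and Li (2020) and by Cao et al. (2022), whose decomposition and two-stage argument we adapt. Our counting of large initial activations follows the energy–entropy reasoning of the random energy model (Derrida, 1981). Lemma A.1 is related to anti-concentration bounds for Gaussian maxima (Chernozhukov et al., 2015).

## 3 Problem Setup

The training set consists of $n\ge2$ unit vectors $x_i\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$. The sharp transition concerns data of the following form.

**Definition 3.1 (Compositional data).** Fix integers $k\ge2$ and $B\ge1$, fix $\theta\in(0,1/2)$, and put $\delta=1-\theta$. The *features* are orthonormal vectors $v_a\in\mathbb R^d$. Their indices form two disjoint dictionaries $V_{+1},V_{-1}$, each of size $n^{\delta+o(1)}$. Write $\mathbf 1_S=\sum_{a\in S}v_a$. We require that:

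1. $x_i=\mathbf 1_{S_i}/\sqrt k$, where the $S_i\subset V_{y_i}$ are distinct sets of size $k$.
2. Every feature occurs in $n^{\theta+o(1)}$ examples, uniformly over features.
3. Every pair of features occurs together in at most $B$ examples.

Thus an example has several parts, and a part belongs to many examples. The data need not be random. One instance is obtained by drawing $n/2$ distinct $k$-subsets uniformly from each of two dictionaries of size $\lceil n^\delta\rceil$. This satisfies the definition with high probability for a suitable constant $B$.

**Two-layer networks.** For $q\ge3$, an output scale $\kappa>0$ and unit vectors $w_1,\dots,w_m$, define
$$f(x)=\frac{\kappa}{m}\sum_{r=1}^m s_r\langle w_r,x\rangle_+^q,\qquad \mathcal L=\frac1n\sum_{i=1}^n\ell\big(y_if(x_i)\big).$$
The memories $w_r(0)$ are independent and uniform on the sphere. The output signs are fixed at
$$s_r=\operatorname{sign}\sum_i y_i\langle w_r(0),x_i\rangle_+^q,\qquad \operatorname{sign}0=1.$$
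This is the sign that one gradient step would give to an output weight initialized at zero.

We assume that $\ell'$ is negative and $1$-Lipschitz, with $|\ell'(0)|\ge1/2$, and we set
$$K=\max_{|z|\le\kappa}|\ell'(z)|\Big/\min_{|z|\le\kappa}|\ell'(z)|.$$
For the cross-entropy loss, $K=e^\kappa$.

**Training.** Krotov and Hopfield bound each memory and normalize its update separately, using the maximum norm. We study the Euclidean, continuous-time analogue:
$$\dot w_r=(I-w_rw_r^\top)\frac{g_r}{\|g_r\|},\qquad g_r=-\nabla_{w_r}\mathcal L. \tag{3.1}$$
When $g_r=0$, the quotient may be any vector of norm at most one. Solutions then exist for all time (Filippov, 1988), and our results hold for every solution.

## 4 Main Results

We first remove the spherical constraint. Fix one memory $w$ with sign $s$. Let $W=\|W\|w$, where $\|W(0)\|>0$ is arbitrary and $\frac{d}{dt}\log\|W\|=\langle w,g/\|g\|\rangle$. Then $\dot W=\|W\|\,g/\|g\|$.

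**Definition 4.1 (Example decomposition).** Put $c_i=\ell'(y_if(x_i))/\ell'(0)$. As long as $g\ne0$, an increasing change of time $t\mapsto\tau$ gives
$$W=W(0)+\sum_i sy_i\rho_i x_i,\qquad \frac{d\rho_i}{d\tau}=c_i\langle W,x_i\rangle_+^p,\qquad \frac{dt}{d\tau}=\frac{\|dW/d\tau\|}{\|W\|}, \tag{4.1}$$
where $\rho_i(0)=0$.

Every coefficient $\rho_i$ is nondecreasing. The other memories enter only through the weights $c_i$, whose ratios never exceed $K$.

**Condition 4.2.** Suppose that:

1. The data satisfy Definition 3.1.
2. $q/\log n\to b$ for a constant $b>0$.
3. $m,\kappa\le\operatorname{poly}(n)$ and $K=n^{o(1)}$.

The last item allows the cross-entropy loss with $\kappa=o(\log n)$. It allows any polynomial $\kappa$ if the term $-z/\log n$ is added to that loss. No lower bound on the width is required, and $n$ may greatly exceed $d$.

Define the critical constant
$$b_c=\max_{0\le x\le\sqrt\theta}\ \frac{\theta-x^2}{\log\dfrac{\sqrt k}{\sqrt{1-\theta}+\sqrt{k-1}\,x}}. \tag{4.2}$$
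The denominator is positive by the Cauchy–Schwarz inequality, because $\delta\ne1/k$.

**Theorem 4.3 (Features).** Assume Condition 4.2 with $b<b_c$. With high probability, for all but $o(m)$ indices $r$ there is a feature $a\in V_{s_r}$ such that
$$\|w_r(t)-v_a\|\le n^{-c}\qquad\text{for all }t\ge C\log d.$$

On the other side of $b_c$, the same network on the same data stores whole examples.

**Theorem 4.4 (Prototypes).** Assume Condition 4.2 with $b>b_c$. With high probability, for all but $o(m)$ indices $r$ there is an example $i$ with $y_i=s_r$ such that
$$\|w_r(t)-x_i\|\le n^{-c}\qquad\text{for all }t\ge C\log d.$$

The two theorems locate the transition at $q_c=b_c\log n$.

- Below $q_c$, a typical memory responds almost equally to the $n^{\theta+o(1)}$ examples that share one part.
- Above $q_c$, a typical memory contains all $k$ parts of one example. Its response to any other example is polynomially smaller.

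The appearance of prototypes does not require compositional structure.

**Theorem 4.5 (Arbitrary data).** Suppose that $\langle x_i,x_j\rangle\le1-\Delta$ for all $i\ne j$, where $\Delta\in(0,1]$. The labels, dimension and width are arbitrary. Suppose also that
$$\zeta:=\frac{\log(np)}{p\Delta}\le\frac12 .$$
There is an absolute constant $C_0$ such that, for each $r$, the following holds with probability at least $1-C_0\zeta\log\frac{K}{\Delta\zeta}$. Either $\langle w_r(0),x_i\rangle\le0$ for every $i$, or the example $x_i$ nearest to $w_r(0)$ satisfies $y_i=s_r$ and
$$\limsup_{t\to\infty}\|w_r(t)-x_i\|\le e^{-p\Delta/4}.$$

For fixed $K$ and $\Delta$, the failure probability vanishes when $q/\log n\to\infty$. Compositional data satisfy the hypothesis with $\Delta=1/k$, so Theorem 4.3 shows that the order $\log n$ cannot be reduced.

**Comparison with stability.** Lemma 5.4 below shows that features attract nearby memories for every $b>0$, and that examples do so when $b>\theta/\log k$. Taking $x=0$ in (4.2) shows that $b_c>\theta/\log k$. There is therefore an interval of degrees in which every prototype is stable but training almost never finds one.

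**Comparison with the signal-to-noise criterion.** For constant $q$, Cao et al. (2022) obtain a threshold at $n\cdot\mathrm{SNR}^q\approx1$, up to logarithmic factors. Formula (4.2) has the same structure. The effective sample size is $n^{\theta-x^2}$, the effective ratio is $(\sqrt\delta+\sqrt{k-1}x)/\sqrt k$, and the best $x$ is selected. When $q\asymp\log n$, factors such as $(\log n)^{q/2}$ are superpolynomial. The extreme values of the initialization must therefore be tracked, and they determine $b_c$.

## 5 Overview of Proof Technique

**Main challenges.** Examples overlap, so growth along one example changes the activations of many others. The leading candidates start close together, so small perturbations could change the winner. The memories also interact through the loss. We isolate a few nearly independent candidates and show that one wins before the interaction becomes appreciable.

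### 5.1 A Race Between Parts and Wholes

Assume Condition 4.2 with $b\ne b_c$. Take $W(0)\sim N(0,I/(2L))$, and define
$$W_a=\langle W,v_a\rangle,\qquad G_a=W_a(0),\qquad z_i=\sum_{a\in S_i}W_a,\qquad Z_i=z_i(0).$$
After rescaling $\rho_i$ and $\tau$ by constant factors, (4.1) becomes
$$W=W(0)+\sum_i sy_i\rho_i\mathbf 1_{S_i},\qquad \rho_i'=c_i(z_i)_+^p, \tag{5.1}$$
where the prime denotes $d/d\tau$. Coordinates in $V_s$ never decrease, and coordinates in $V_{-s}$ never increase. For $\alpha>0$, let
$$\psi(\alpha)=\max_{0\le x\le\sqrt\theta}\big\{\theta-x^2+b\log(\alpha+\sqrt{k-1}\,x)\big\},$$
and put
$$\Psi_F=\psi(\sqrt\delta),\qquad \Psi_P=b\log\sqrt k,\qquad \Psi=\max\{\Psi_F,\Psi_P\}.$$
The exponent $\Psi_F$ measures the collective force on the best feature, and $\Psi_P$ measures the force of the best single example. By (4.2), $\Psi_F-\Psi_P$ has the sign of $b_c-b$.

Fix a small constant $\varepsilon>0$. The *candidates* of a class are the following sets of its features:

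- If $b<b_c$, the singletons $\{a\}$ with $G_a\ge\sqrt\delta-\varepsilon$.
- If $b>b_c$, the sets $S_i$ with $Z_i\ge\sqrt k-\varepsilon$.

For a candidate $A$, define
$$\varphi_A(\rho)=\sum_{i:S_i\supseteq A}(Z_i+|A|\rho)_+^p,\qquad T_A(\rho)=\int_\rho^\infty\frac{du}{\varphi_A(u)}.$$
In isolation, the coefficient of $A$ would solve $\rho'=\varphi_A(\rho)$ and diverge at time $T_A(0)$. The *leader* $A_*$ of a class minimizes this time. We write $\varphi_*,T_*$ for its functions.

For a feature $a$ in a candidate $A$, let $I_a$ be the set of examples that contain $a$ but not all of $A$. If $a$ is in no candidate, let $I_a$ be the set of all examples that contain $a$.

**Lemma 5.1.** If $\varepsilon$ is small enough, the following hold with high probability for both classes.

1. Every $|G_a|\le\sqrt\delta+o(1)$, and $n^{\delta/2-o(1)}\le\|W(0)\|\le\sqrt d/3$.
2. There are at most $n^{1/10}$ candidates. They are disjoint, and an example containing one candidate meets no other.
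3. Both $\max_A\varphi_A(0)$ and $\varphi_*(0)$ equal $n^{\Psi+o(1)}$. For every candidate and every $\rho\in[0,1]$,
$$\frac{d\varphi_A}{d\rho}\le Cp\,\varphi_A,\qquad \frac cp\le\varphi_AT_A\le\frac Cp. \tag{5.2}$$
4. $T_A(0)\ge(1+1/L)T_*(0)$ for every candidate $A\ne A_*$.
5. With $h=L^{-1/2}$, there is a constant $c_1\in(0,1)$ such that, for every feature $a$ of the class and every $\rho\ge0$,
$$\sum_{i\in I_a}\big(Z_i+h+|S_i\cap A_*|\rho\big)_+^p\le n^{-c_1}\varphi_*(\rho). \tag{5.3}$$

Item 4 gives the leader an inverse logarithmic advantage. Item 5 makes the forces that could disturb it polynomially small.

### 5.2 Decoupling the Memories in Two Stages

***Stage 1.*** Every memory moves at speed at most one, so the network output stays negligible for a short time.

**Lemma 5.2.** With high probability, $|c_i(t)-1|\le1/n$ for all $i$ and all $t\le1/L$.

This period is long enough to decide the race.

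**Lemma 5.3.** Fix a constant $\Lambda>1$, and let $A_*$ be the leader of class $s$. On the events of Lemmas 5.1 and 5.2, for large $n$, there is a time $t_1\le1/L$ at which
$$\begin{gathered}|W_a-\Lambda\mathbb 1\{a\in A_*\}|\le1\quad(a\in V_s),\\ W_a\le1\quad(a\in V_{-s}),\qquad \|W\|\le\sqrt d.\end{gathered} \tag{5.4}$$

***Stage 2.*** After $t_1$, the lead survives any variation of the weights $c_i$ within a ratio of $K$.

**Lemma 5.4.** Let $A_*$ be any singleton in $V_s$. If $b\log k>\theta$, it may instead be any example of class $s$. If $\Lambda$ is a large enough constant, $n$ is large, and (5.4) holds at time $t_1$, then
$$\big\|w(t)-\mathbf 1_{A_*}/\sqrt{|A_*|}\big\|\le n^{-c}\qquad\text{for all }t\ge t_1+C\log d.$$

*Proof of Theorems 4.3 and 4.4.* The event in Lemma 5.1 depends only on the initialization of one memory, and it covers both signs. By Markov's inequality, with high probability it holds for all but $o(m)$ memories. On the event of Lemma 5.2, apply Lemmas 5.3 and 5.4 to each of these. The leader is a feature when $b<b_c$. It is an example when $b>b_c$, and in that case $b\log k>\theta$. ∎

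Theorem 4.5 uses a simpler race, in which one example dominates from the start. Its proof is in Appendix D.

## 6 Conclusion and Future Work

We proved that gradient training produces a feature-to-prototype transition, found its location for compositional data, and showed that prototypes form on all separated data at large degree.

Several questions remain. The sharp result assumes class-specific orthonormal features and does not cover degrees $q=o(\log n)$. The bound on $K$ excludes fully saturated losses, under which a memory might leave an example once that example is fitted. The original experiments also used momentum, minibatches and trained output weights, which our model omits.

## Appendix A Preliminary Lemmas

The first lemma bounds the number of nearly maximal activations on any separated dataset.

**Lemma A.1.** Let $x_1,\dots,x_n$ be unit vectors with pairwise inner products at most $1-\Delta$. Let $\xi\sim N(0,I)$, $z_j=\langle\xi,x_j\rangle$ and $\zeta=\log(np)/(p\Delta)$. Define
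$$N(u)=\#\{j:z_j>0,\ (1+u)z_j\ge\max_lz_l\},\qquad \mathcal M=\{\max_lz_l\le\sqrt{2\log(np)}\}.$$
Then $\mathbb P(\mathcal M^c)\le1/p$, and for $0\le u\le\Delta$,
$$\mathbb E[N(u)\mathbb 1_{\mathcal M}]\le e^{3\zeta pu},\qquad \mathbb P(N(u)\ge2)\le e^{3\zeta pu}-1+2/p.$$

*Proof.* The first claim is a union bound. Put $\lambda=u/\Delta\le1$. Let $E_j$ be the event that $\mathcal M$ holds and $j$ is counted in $N(u)$.

Consider the linear map $\xi\mapsto\xi+\lambda z_jx_j$. It multiplies $z_j$ by $1+\lambda$. On $E_j$, it sends every other $z_l$ to a value at most
$$(1+u+\lambda(1-\Delta))z_j=(1+\lambda)z_j.$$
The image of $E_j$ therefore lies in $U_j=\{z_j=\max_lz_l>0\}$.

The map has determinant at least one. On $E_j$, it reduces the Gaussian density by a factor at most $e^{(\lambda+\lambda^2/2)z_j^2}\le e^{3\zeta pu}$. Hence $\mathbb P(E_j)\le e^{3\zeta pu}\mathbb P(U_j)$. The $U_j$ are disjoint up to null sets, so
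$$\mathbb E[N(u)\mathbb 1_{\mathcal M}]\le e^{3\zeta pu}\,\mathbb P(\max_lz_l>0).$$
Finally, $N(u)\ge1$ exactly when $\max_lz_l>0$. Therefore
$$\mathbb P(N(u)\ge2)\le\mathbb E[N(u)\mathbb 1_{\mathcal M}]-\mathbb P(\max_lz_l>0)+2\mathbb P(\mathcal M^c),$$
which gives the last claim. ∎

For the next two lemmas, assume Condition 4.2. For $x\ge0$ we have $\mathbb P(G_a\ge x)\le n^{-x^2}$, and for fixed $x$ this probability equals $n^{-x^2+o(1)}$.

**Lemma A.2.** Let $N_a(x)=\#\{i:a\in S_i,\ Z_i-G_a\ge\sqrt{k-1}\,x\}$. With high probability,
$$N_a(x)\le n^{\theta-x^2+o(1)}\qquad\text{for all }a\text{ and all }x\in[0,\sqrt\theta].$$
For each fixed $x\in[0,\sqrt\theta)$, with high probability $N_a(x)\ge n^{\theta-x^2-o(1)}$ for all $a$.

*Proof.* Among the examples containing $a$, each set $S_i\setminus\{a\}$ meets fewer than $kB$ others. Greedy coloring splits these sets into at most $kB$ families of disjoint sets. Within a family, the variables $(Z_i-G_a)/\sqrt{k-1}$ are independent $N(0,1/(2L))$, so the count is binomial.

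A binomial variable with mean $\mu$ exceeds $\max\{6\mu,L^2\}$ with probability at most $2^{-L^2}$. A union bound over features, families and a grid of $x$ with mesh at most $1/L$ proves the upper bound.

For the lower bound, use the largest family. Its count has mean $\mu=n^{\theta-x^2+o(1)}$ and falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Take a union bound over $a$. ∎

**Lemma A.3.** If $\varepsilon$ is small enough, then with high probability $\max_iZ_i=\sqrt k+o(1)$ in each class, and the examples with $Z_i\ge\sqrt k-\varepsilon$ are pairwise disjoint.

*Proof.* A chi-squared tail bound and a union bound give $\sum_{a\in S_i}G_a^2\le1+o(1)$ for every $i$. Consequently $Z_i\le\sqrt k+o(1)$, and
$$Z_i\ge\sqrt k-\varepsilon\quad\Longrightarrow\quad\sum_{a\in S_i}(G_a-k^{-1/2})^2\le2\varepsilon/\sqrt k+o(1). \tag{A.1}$$

Fix $u$ slightly below $k^{-1/2}$. Call an example *high* if all of its features have $G_a\ge u$. At most $n^{1+\theta+o(1)}$ pairs of examples share exactly one feature. At most $k^2Bn$ pairs share more, and each such pair covers at least $k+1$ features. The expected number of intersecting high pairs is therefore at most
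$$n^{1+\theta-(2k-1)u^2+o(1)}+k^2B\,n^{1-(k+1)u^2}.$$
At $u=k^{-1/2}$, the exponents are $\theta-1+1/k<0$ and $-1/k$. So this expectation is $o(1)$ for all $u$ close enough to $k^{-1/2}$. Together with (A.1), this proves disjointness for small $\varepsilon$.

The number $X$ of high examples in one class has mean $n^{1-ku^2+o(1)}\to\infty$. Disjoint examples are independent, so $\operatorname{Var}X\le\mathbb EX+o(1)$. Thus $X>0$, and hence $\max_iZ_i\ge ku$, with high probability. Let $u\uparrow k^{-1/2}$. ∎

## Appendix B The Initial Configuration

*Proof of Lemma 5.1.* Item 1 follows from standard Gaussian bounds. These also give $\max_aG_a=\sqrt\delta+o(1)$ in each dictionary. We treat one class at a time.

**Item 2.** The expected number of candidates is at most $n^{2\varepsilon+o(1)}$, so Markov's inequality gives the count. If $b>b_c$, the remaining assertions follow from Lemma A.3. If $b<b_c$, the expected number of examples containing two candidates is at most $k^2n^{1-2(\sqrt\delta-\varepsilon)^2}$. This is $o(1)$ for small $\varepsilon$, since $\delta>1/2$.

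**A bound on the initial forces.** Let $\alpha>0$ be fixed, suppose $G_a\le\alpha+o(1)$, and let $I$ be any set of examples containing $a$. We claim that
$$\sum_{i\in I}(Z_i+h)_+^p\le n^{\psi(\alpha)+o(1)}+n^{o(1)}\max_{i\in I}(Z_i+h)_+^p. \tag{B.1}$$
To see this, sort the examples by $x=(Z_i-G_a)_+/\sqrt{k-1}$. Divide $[0,\sqrt\theta]$ into $O(L)$ intervals of length at most $1/L$. By Lemma A.2 and the bound on the number of examples containing $a$, the interval starting at $x$ contributes at most
$$n^{\theta-x^2+b\log(\alpha+\sqrt{k-1}x)+o(1)}.$$
Only $n^{o(1)}$ examples have $x>\sqrt\theta$. This proves (B.1).

**Item 3.** If $b>b_c$, then $\varphi_{S_i}(0)=Z_i^p$, and Lemma A.3 gives $\max_A\varphi_A(0)=n^{\Psi_P+o(1)}$.

If $b<b_c$, then (B.1) gives $\varphi_A(0)\le n^{\Psi_F+o(1)}$. A maximizer $x$ in the definition of $\Psi_F$ satisfies $x<\sqrt\theta$, because the value at $\sqrt\theta$ is below $\Psi_P$. Apply the lower bound of Lemma A.2 at this $x$ to the feature with the largest $G_a$. This yields $\max_A\varphi_A(0)=n^{\Psi_F+o(1)}$.

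In both cases, every candidate is contained in an example with $Z_i\ge1/2$. For singletons, this follows from Lemma A.2 at $x=0$. Thus $\varphi_A^{1/p}\ge1/2$. Since $n^{1/p}=O(1)$, Hölder's inequality gives
$$\frac{d\varphi_A}{d\rho}\le kp\,n^{1/p}\varphi_A^{1-1/p}\le Cp\,\varphi_A\qquad(\rho\ge0).$$
Integrating $1/\varphi_A$ over $[\rho,\rho+1/p]$ now gives $\varphi_AT_A\ge c/p$. Since every $Z_i\le k$, we also have
$$\varphi_A(u)\ge\varphi_A(\rho)\Big(\frac{k+|A|u}{k+|A|\rho}\Big)^p\qquad(u\ge\rho). \tag{B.2}$$
Integrating the reciprocal gives $\varphi_AT_A\le C/p$ on $[0,1]$. This proves (5.2). It follows that $\varphi_*(0)$ is within a constant factor of $\max_A\varphi_A(0)$.

**Item 4.** If $b>b_c$, then $T_{S_i}(0)=Z_i^{1-p}/(k(p-1))$. Apply Lemma A.1 to the examples of the class, with $\Delta=1/k$ and $u=1/(L(p-1))$. With probability $1-O(1/L)$, the largest $Z_i$ exceeds every other positive one by a factor $1+u$. The claim follows because $(1+u)^{p-1}\ge1+1/L$.

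If $b<b_c$, condition on the set of candidates and on the values of all other features. We may assume that no example contains two candidates, and that each candidate $a$ lies in an example with $Z_i-G_a\ge0$. Both events are determined by the conditioning. The candidate values are now independent Gaussians conditioned to exceed $\sqrt\delta-\varepsilon$.

Each $T_{\{a\}}(0)$ is a fixed decreasing function $\mathcal T_a(G_a)$. The argument for (B.2) gives $-(\log\mathcal T_a)'\ge p/C$ on $[\sqrt\delta-\varepsilon,1]$. Given the other candidate values, let $\xi_a$ be the smallest admissible value of $G_a$ that makes $a$ the leader. If $a$ leads, $G_a\le1$ and item 4 fails, then
$$\xi_a\le G_a\le\min\{1,\ \xi_a+C/(pL)\}.$$
The hazard rate of $N(0,1/(2L))$ is at most $CL$ on $[0,1]$. This event therefore has conditional probability at most $C/p$ times the conditional probability that $a$ leads. Taking expectations and summing over $a$ bounds the failure probability by $C/p+o(1)$.

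**Item 5.** First take $\rho=0$.

- If $b<b_c$, then $I_a$ is empty unless $G_a<\sqrt\delta-\varepsilon$. By (B.1), the sum is at most $n^{\psi(\sqrt\delta-\varepsilon)+o(1)}+n^{\Psi_P+o(1)}$.
- If $b>b_c$, then $I_a$ contains no candidate. The sum is at most $n^{\Psi_F+o(1)}+n^{b\log(\sqrt k-\varepsilon)+o(1)}$.

Both bounds are at most $n^{\Psi-c}$. Since $\varphi_*$ is increasing, this also handles the examples disjoint from $A_*$ for every $\rho$. It remains to treat the examples in $I_a$ that meet $A_*$.

Suppose $b<b_c$. There are at most $B$ such examples. Let $\bar Z=\max_iZ_i+h=\sqrt k+o(1)$. Each ratio $(Z_j+\rho)_+/(\bar Z+\rho)$ is nondecreasing in $\rho$, so
$$\frac{(Z_i+h+\rho)_+^p}{\varphi_*(\rho)}\le\frac{(\bar Z+\rho)^p}{\varphi_*(\rho)}\le\frac{\bar Z^p}{\varphi_*(0)}=n^{\Psi_P-\Psi_F+o(1)}\le n^{-c}.$$

Suppose $b>b_c$. Let $Z_*$ be the leader's initial score and put $j_i=|S_i\cap A_*|\le k-1$. Then
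$$\frac{(Z_i+h+j_i\rho)_+}{Z_*+k\rho}\le\max\Big\{\frac{(Z_i+h)_+}{Z_*},\ \frac{j_i}{k}\Big\}.$$
The $p$-th powers of the first terms sum to at most $n^{-c}$, by the case $\rho=0$. Those of the second terms sum to at most
$$n^{\theta+o(1)}k^{-p}+k^2B(1-1/k)^p.$$
This is at most $n^{-c}$ because $b\log k>\theta$. ∎

## Appendix C Training Dynamics

### C.1 First Stage

*Proof of Lemma 5.2.* We have $\mathbb P(|\langle w_r(0),x_i\rangle|>1/L)\le2e^{-d/(2L^2)}$, and $d\ge n^{1/2}$ for large $n$. A union bound over $r$ and $i$, together with $\|\dot w_r\|\le1$, gives $|\langle w_r(t),x_i\rangle|\le2/L$ for all $t\le1/L$. Hence
$$|c_i-1|\le2|f(x_i)|\le2\kappa(2/L)^q=n^{-\omega(1)}.\qquad∎$$

*Proof of Lemma 5.3.* For the candidates and features of class $s$, put
$$\rho_A=\sum_{i:S_i\supseteq A}\rho_i,\qquad \rho_*=\rho_{A_*},\qquad e_a=\sum_{i\in I_a}\rho_i.$$
By (5.1), $W_a=G_a+\rho_A+e_a$ if $a$ belongs to a candidate $A$, and $W_a=G_a+e_a$ otherwise. Some example of class $s$ starts active and remains so, and hence the gradient never vanishes.

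Stop the flow when the first of the following occurs:
$$\rho_*=\Lambda,\qquad \max_ae_a=n^{-c_1/2},\qquad \max_{A\ne A_*}\rho_A=\frac h{2k},\qquad t=\frac1L.$$
We rule out the last three possibilities.

*The leader.* Monotonicity gives $\rho_*'\ge(1-1/n)\varphi_*(\rho_*)$. Therefore
$$\tau\le\frac{T_*(0)}{1-1/n}=n^{-\Psi+o(1)}. \tag{C.1}$$

*The errors $e_a$.* Until the stopping time, every example of class $s$ satisfies $z_i\le Z_i+h+|S_i\cap A_*|\rho_*$. By (5.3),
$$e_a'\le2n^{-c_1}\rho_*'. \tag{C.2}$$
Thus $e_a\le2\Lambda n^{-c_1}<n^{-c_1/2}$.

*The other candidates.* Let $A\ne A_*$. By item 2 of Lemma 5.1, an example containing $A$ satisfies $z_i\le Z_i+|A|\rho_A+kn^{-c_1/2}$. By (5.2),
$$\rho_A'\le(1+1/n)\,\varphi_A(\rho_A+kn^{-c_1/2})\le(1+n^{-c_1/3})\,\varphi_A(\rho_A).$$
Combining this with (C.1) and item 4 gives
$$T_A(\rho_A)\ge T_A(0)-(1+2n^{-c_1/3})T_*(0)\ge\frac{T_A(0)}{3L}.$$
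By (5.2), $\log T_A$ decreases at rate at least $p/C$ on $[0,1]$. Hence $\rho_A\le C\log(3L)/p=o(h)$.

*The elapsed time.* We bound the length of the path of $W$. Growth of the candidates contributes at most $k\Lambda n^{1/10}$. By (C.2), the errors $e_a$ contribute at most $n^{\delta/2-c_1+o(1)}$.

Scores in the opposite class never increase. By items 3 and 5 for that class, each of its coordinates moves at $\tau$-speed at most $n^{\Psi-c_1+o(1)}$. The only exceptions are the at most $kn^{1/10}$ coordinates in candidates, which move at speed at most $n^{\Psi+o(1)}$. By (C.1), the total length of the path is at most
$$n^{1/10+o(1)}+n^{\delta/2-c_1+o(1)}.$$
Meanwhile $\|W\|\ge e^{-1/L}\|W(0)\|\ge n^{\delta/2-o(1)}$, and $\delta/2>1/4$. The last identity in (4.1) gives $t\le n^{-c}<1/L$.

The flow therefore stops with $\rho_*=\Lambda$. The coordinate bounds in (5.4) follow from the estimates above and $\sqrt\delta<1$. Finally, $\|W\|\le e^{1/L}\|W(0)\|\le\sqrt d$. ∎

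### C.2 Second Stage

*Proof of Lemma 5.4.* Write $A=A_*$. Define $\rho$ by $\rho(t_1)=\Lambda$ and $\rho'=\sum_{i:S_i\supseteq A}c_i(z_i)_+^p$. Put
$$u_a=W_a-\rho\,\mathbb 1\{a\in A\},\qquad \omega_i=\frac{c_i(z_i)_+^p}{\rho'}.$$
Then
$$\frac{dW}{d\rho}=\sum_isy_i\omega_i\mathbf 1_{S_i},\qquad \sum_{i:S_i\supseteq A}\omega_i=1.$$
For $a\in V_s$, the quantity $u_a$ is nondecreasing, so $u_a\ge-1$. For $a\in V_{-s}$, we always have $u_a\le1$.

Consider the period during which $u_a\le2\rho/\Lambda$ for all $a$, and put $\eta=2k/\Lambda$. During this period,
$$z_i\le(|S_i\cap A|+\eta)\rho\ \text{ for all }i,\qquad z_i\ge(|A|-\eta)\rho\ \text{ if }S_i\supseteq A.$$
We take $\Lambda$ large, so that $\eta$ is small enough for the three estimates below.

First, the examples disjoint from $A$ have total weight at most $Kn\big(\eta/(1-\eta)\big)^p\le1/n$.

Second, suppose $A$ is a singleton. Each example containing it has
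$$\omega_i\le Kn^{-\theta+o(1)}\Big(\frac{1+\eta}{1-\eta}\Big)^p\le n^{-\theta/2}.$$
The feature coordinates of $\sum_{i:S_i\supseteq A}\omega_i\mathbf 1_{S_i\setminus A}$ are nonnegative, sum to $k-1$, and are each at most $Bn^{-\theta/2}$. This vector therefore has norm at most $\sqrt{kB}\,n^{-\theta/4}$.

Third, suppose $A$ is an example. Since $b\log k>\theta$, the other examples meeting it have total weight at most
$$Kn^{\theta+o(1)}\Big(\frac{1+\eta}{k-\eta}\Big)^p+Kk^2B\Big(\frac{k-1+\eta}{k-\eta}\Big)^p\le n^{-c}.$$

In both cases we obtain
$$\|dW/d\rho-\mathbf 1_A\|\le n^{-c}. \tag{C.3}$$
Hence $u_a\le1+n^{-c}(\rho-\Lambda)<2\rho/\Lambda$, and the period never ends.

By (4.1) and (C.3),
$$\frac{d\rho}{dt}=\frac{\|W\|}{\|dW/d\rho\|}\ge\frac{\rho-1}{2\sqrt k}.$$
So $\rho\ge d$ for all $t\ge t_1+C\log d$. Integrating (C.3) gives
$$\|W-\rho\mathbf 1_A\|\le\sqrt d+\Lambda\sqrt k+n^{-c}\rho.$$
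Divide by $\rho$, normalize, and use $d\ge n^{1/2}$. The claim follows after decreasing $c$. ∎

## Appendix D Prototypes on Arbitrary Data

*Proof of Theorem 4.5.* Put $\chi=\zeta\log\frac K{\Delta\zeta}$. By choosing $C_0$ large, we may assume that $\chi$ is below a small absolute constant. Note that $1/p\le\zeta\le\chi/\log2$. Since $np\ge4$,
$$\log(64nK/\Delta)\le(4\zeta+\chi)p\Delta\le p\Delta/4,$$
and consequently
$$Kne^{-p\Delta/2}\le\frac\Delta{64}e^{-p\Delta/4}. \tag{D.1}$$

Take $W(0)\sim N(0,I)$ and write $z_j=\langle W,x_j\rangle$. If the memory is initially active, relabel the examples so that $z_1(0)$ is the largest activation, and define
$$E=\sum_{j\ne1}(z_j/z_1)_+^p.$$

### D.1 Dominance at Initialization

Let $\epsilon=\Delta/(32K)$ and $u_0=\frac4p\log\frac8{\epsilon\zeta}$. Then $\zeta pu_0\le36\chi$ and $u_0\le\Delta$. By Lemma A.1, $\mathbb P(N(u_0)\ge2)=O(\chi)$.

If $N(u_0)=1$, the identity $(1+v)^{-p}=\int_v^\infty p(1+u)^{-p-1}du$ gives
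$$E(0)\le\int_{u_0}^{\Delta}N(u)\,p(1+u)^{-p-1}\,du+n(1+\Delta)^{-p}.$$
The last term is at most $\epsilon/2$ by (D.1). By Lemma A.1, the expectation of the integral on $\mathcal M$ is at most
$$\int_{u_0}^\infty p\,e^{3\zeta pu-pu/2}\,du\le4e^{-pu_0/4}=\epsilon\zeta/2.$$
Apply Markov's inequality. Outside an event of probability $O(\chi)$, the memory is either inactive or satisfies $E(0)\le\epsilon$.

In the second case, $\sum_{j\ne1}(z_j)_+^q<z_1^q$ at initialization. The sign rule therefore gives $s=y_1$.

### D.2 Convergence

Use $\rho=\rho_1$ as the time variable. By (4.1),
$$\|dW/d\rho-x_1\|\le KE.$$
As long as $KE\le\Delta/8$, the gradient is nonzero, and
$$z_1\ge z_1(0)+(1-\Delta/8)\rho,\qquad z_j\le z_j(0)+(1-7\Delta/8)\rho\quad(j\ne1). \tag{D.2}$$
It follows that
$$(z_j/z_1)_+\le\max\big\{(z_j(0)/z_1(0))_+,\ 1-\Delta/2\big\}.$$
By (D.1), this implies
$$KE\le KE(0)+Kne^{-p\Delta/2}\le\frac\Delta{32}+\frac\Delta{64}<\frac\Delta8.$$
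By continuity, these bounds hold for all time.

Moreover, $d\rho/dt=\|W\|/\|dW/d\rho\|\ge z_1(0)/2$, so $\rho\to\infty$. By (D.2), eventually $z_j/z_1\le1-\Delta/2$ for every $j\ne1$. From then on, $\|dW/d\rho-x_1\|\le Kne^{-p\Delta/2}$. Integrating and normalizing gives
$$\limsup_{t\to\infty}\|w(t)-x_1\|\le2Kne^{-p\Delta/2}\le e^{-p\Delta/4}.\qquad∎$$
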